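# Optimal Error Bounds for Approximate Equilibria in a Class of Multi-Leader-Follower Games with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Fukushima reduced a class of multi-leader-follower games with bilinear payments to a variational inequality, assuming that the strictly convex quadratic follower has only equality constraints. We determine the best additive approximation to an equilibrium that can be guaranteed when the follower also has linear inequality constraints and the leaders' strategy sets are compact and convex. Let $r$ be the size of a leader's payment vectors and $\sigma\ge 0$ the convexity modulus of the leaders' costs, both measured in a metric given by the follower's problem. We construct a variational inequality at whose solutions a leader can gain at most $r^2/(8(2+\sigma))$ by deviating if there is one inequality, and at most $r^2/(8(1+\sigma))$ in general. Neither constant can be reduced, even for strongly convex quadratic costs that depend only on each leader's own strategy. For monotone quadratic costs and polyhedral strategy sets with rational data, the second bound is attained in polynomial time. Attaining any smaller constant is NP-hard, even when an exact equilibrium exists.

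**Keywords:** Multi-leader-follower game · approximate Nash equilibrium · variational inequality · lower bound · hardness of approximation

**AMS Subject Classification:** 90C33, 91A10, 91A65, 68Q17

## 1 Introduction

In a multi-leader-follower game, several leaders compete while anticipating the solution of a lower-level problem. The leaders' problems are usually nonconvex, and a leader-follower (L/F) Nash equilibrium need not exist [1]. Deciding its existence is also computationally hard [2].

Hu and Fukushima [3] found a class in which these difficulties disappear. Each leader makes a bilinear payment to one follower, who solves a strictly convex quadratic program with equality constraints. The game is then equivalent to a variational inequality (VI), and it has a unique equilibrium if the leaders' costs have a strongly monotone gradient mapping. This excludes inequality constraints on the follower, even the nonnegativity of quantities in their electricity market model. For that case, [3, Remark 5.2] proposes a heuristic intended to give an approximate equilibrium, without an error estimate. It is therefore natural to ask how good an approximate equilibrium one can hope for.

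Several authors have treated constrained followers. Kulkarni and Shanbhag [4] proved existence under a quasi-potential structure. Herty, Steffensen and Thünen [5] did so for a class in which the leaders' reduced problems remain convex. Hori, Okuno and Fukuda [6] approximated the game by a penalized single-level game, and Kapron and Samieefar [7] studied the complexity of the remedial models of [1]. On the quantitative side, Harks et al. [8] determined the optimal multiplicative approximation factor for a finite congestion game with an adversarial follower. Jacquet et al. [9] proved APX-hardness of a pricing problem with quadratically regularized followers.

The estimates closest to ours come from aggregative games. Paccagnan et al. [10] showed that a price-taking equilibrium is an approximate Nash equilibrium. Liu, Oudjane and Wan [11] obtained dimension-dependent bounds for nonconvex games from the Shapley–Folkman lemma. In the present setting, the price-taking argument already gives an error of order $r^2$. To our knowledge, neither the optimal constant nor a matching lower bound was known.

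In this paper, we show that the optimal error is $\kappa_k(\sigma)r^2$, where $k$ is the rank of the follower's inequalities modulo its equalities and

$$
\kappa_0(\sigma)=0,\qquad \kappa_1(\sigma)=\frac1{8(2+\sigma)},\qquad \kappa_k(\sigma)=\frac1{8(1+\sigma)}\quad(k\ge2). \tag{1}
$$

The upper bound is attained by a VI that coincides with that of [3] for $k=0$ and retains its monotonicity. The lower bounds apply to all strategy tuples, however they are computed. We prove them for two leaders with coupled costs, and for many leaders who interact only through the follower. In the latter case, the constant $\kappa_2$ is approached even by leaders of equal size, provided the rank is allowed to grow. We also show that $\kappa_2$ is the threshold for polynomial-time computation in monotone quadratic games.

Section 2 fixes the model. Section 3 gives the VI and the upper bounds, and Section 4 proves their optimality. Section 5 treats complexity. Section 6 shows that the heuristic of [3] satisfies no bound of this form, and Section 7 concludes.

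## 2 Preliminaries

All norms are Euclidean, and $\Pi_K$ is the projection onto a nonempty closed convex set $K$. We write $x=(x^\nu,x^{-\nu})$ to single out the strategy of leader $\nu$.

### 2.1 Multi-Leader-Follower Games with Inequality Constraints

We consider the following game.

**Leader $\nu$'s Problem** $(\nu=1,\dots,N)$.

$$
\underset{x^\nu}{\text{minimize}}\quad \omega_\nu(x^\nu,x^{-\nu})+(x^\nu)^TD_\nu y\qquad\text{subject to}\quad x^\nu\in X^\nu .
$$

**Follower's Problem.**

$$
\underset{y}{\text{minimize}}\quad \frac12y^TBy+c^Ty-\sum_{\nu=1}^N(x^\nu)^TD_\nu y\qquad\text{subject to}\quad Ay+a=0,\ \ Cy\le b .
$$

Each $X^\nu$ is nonempty, compact and convex, and $X=\prod_\nu X^\nu$. Each $\omega_\nu$ is continuously differentiable and is convex in $x^\nu$. The matrix $B$ is symmetric positive definite, and the follower's feasible set $\mathcal Y$ is nonempty. Hence the follower has a unique response $y(x)$. Put

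$$
\Theta_\nu(x)=\omega_\nu(x)+(x^\nu)^TD_\nu y(x),\qquad F_0(x)=\big(\nabla_{x^\nu}\omega_\nu(x)\big)_{\nu=1}^N .
$$

The leaders are *uncoupled* if each $\omega_\nu$ depends only on $x^\nu$, as in the electricity market model of [3].

**Definition 2.1.** The *regret* of leader $\nu$ at $x\in X$ is

$$
R_\nu(x)=\Theta_\nu(x)-\min_{\tilde x^\nu\in X^\nu}\Theta_\nu(\tilde x^\nu,x^{-\nu}).
$$

Thus $x$ is an L/F Nash equilibrium iff all regrets vanish.

Since regrets scale with the objective functions, we need a unit in which to measure them. Let

$$
V=\ker(AB^{-1/2}),\qquad V_0=V\cap\ker(CB^{-1/2}),\qquad V_1=V\cap V_0^\perp .
$$

Let $P_0$ and $P_1$ be the orthogonal projections onto $V_0$ and $V_1$, and set

$$
E_\nu=P_0B^{-1/2}D_\nu^T,\qquad Z_\nu=P_1B^{-1/2}D_\nu^T .
$$

**Definition 2.2.** The *rank* of the game is $k=\dim V_1$. The *size* of leader $\nu$ is $r_\nu=\max_{x^\nu\in X^\nu}\|Z_\nu x^\nu\|$. The game has *modulus* $\sigma\ge0$ if $\omega_\nu(x^\nu,x^{-\nu})-\frac\sigma2\|Z_\nu x^\nu\|^2$ is convex in $x^\nu$ for every $\nu$ and $x^{-\nu}$.

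The rank is at most the number of inequalities, and every game has modulus $0$. If the only constraint is $y\ge0$, then $r_\nu^2$ is the maximum of $(x^\nu)^TD_\nu B^{-1}D_\nu^Tx^\nu$. This is the quadratic term that the follower's response adds to leader $\nu$'s objective in [3] when the constraint is ignored.

### 2.2 Variational Inequalities and Projections

A point $x\in X$ solves VI$(X,F)$ if $F(x)^T(\tilde x-x)\ge0$ for all $\tilde x\in X$. We use the following standard facts [12].

**Proposition 2.1.** *If $F$ is continuous on the nonempty compact convex set $X$, then VI$(X,F)$ has a solution. The solution is unique if $F$ is strictly monotone.*

**Proposition 2.2.** *A point $w\in K$ equals $\Pi_K(s)$ iff $(s-w)^T(w'-w)\le0$ for all $w'\in K$. Moreover, $e=\Pi_K(s+d)-\Pi_K(s)$ satisfies $e^Td\ge\|e\|^2$, or equivalently*

$$
\|e-\tfrac12d\|\le\tfrac12\|d\|. \tag{2}
$$

## 3 Variational Inequality Formulation and Upper Bounds

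We first separate the affine part of the follower's response. Fix $y^0\in\mathcal Y$, put $\bar c=B^{-1/2}(By^0+c)$, and define

$$
s_0(x)=\sum_\nu E_\nu x^\nu-P_0\bar c,\qquad s_1(x)=\sum_\nu Z_\nu x^\nu-P_1\bar c,
$$

$$
K=\{w\in V_1: CB^{-1/2}w\le b-Cy^0\}.
$$

After the substitution $y=y^0+B^{-1/2}w$, the follower projects $\sum_\nu B^{-1/2}D_\nu^Tx^\nu-\bar c$ onto $V_0+K$. Therefore

$$
y(x)=y^0+B^{-1/2}\big(s_0(x)+\Pi_K(s_1(x))\big),
$$

and

$$
\Theta_\nu(x)=\Omega_\nu(x)+(Z_\nu x^\nu)^T\Pi_K(s_1(x)), \tag{3}
$$

where $\Omega_\nu(x)=\omega_\nu(x)+(x^\nu)^TD_\nu y^0+(E_\nu x^\nu)^Ts_0(x)$. If the game has modulus $\sigma$, then $\Omega_\nu-\frac\sigma2\|Z_\nu x^\nu\|^2$ is convex in $x^\nu$.

Differentiating (3) would involve the Jacobian of $\Pi_K$. We replace that term by a fixed conjecture, in the manner of conjectural variation models [13]. The conjecture is chosen to minimize the worst-case regret. Define $h_\nu:V_1\to V_1$ by

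$$
h_\nu(z)=\begin{cases}\operatorname{sign}(z)\max\{|z|-r_\nu/2,\,0\},&k=1,\\ z/2,&k\ne1,\end{cases}
$$

where $V_1$ is identified isometrically with $\mathbb R$ when $k=1$. Let $F=(F^\nu)_{\nu=1}^N$ be given by

$$
\begin{aligned}
F^\nu(x)&=\nabla_{x^\nu}\Omega_\nu(x)+Z_\nu^T\big[\Pi_K(s_1(x))+h_\nu(Z_\nu x^\nu)\big]\\
&=\nabla_{x^\nu}\omega_\nu(x)+D_\nu y(x)+E_\nu^TE_\nu x^\nu+Z_\nu^Th_\nu(Z_\nu x^\nu).
\end{aligned} \tag{4}
$$

For $k=0$, this is the mapping of [3].

**Lemma 3.1.** *The mapping $F-F_0$ is continuous and monotone.*

*Proof.* Continuity is clear. Let $\Delta$ denote the difference between values at two points. The inner product of $\Delta(F-F_0)$ with $\Delta x$ is

$$
\|\Delta s_0\|^2+\sum_\nu\|E_\nu\Delta x^\nu\|^2+\big(\Delta\Pi_K(s_1)\big)^T\Delta s_1+\sum_\nu(\Delta h_\nu)^TZ_\nu\Delta x^\nu .
$$

Every term is nonnegative, because $\Pi_K$ and the $h_\nu$ are monotone. □

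**Theorem 3.1.** *For a game of rank $k$ and modulus $\sigma\ge0$, VI$(X,F)$ has a solution, which is unique if $F_0$ is strictly monotone. Every solution $x$ satisfies*

$$
R_\nu(x)\le\kappa_k(\sigma)\,r_\nu^2,\qquad \nu=1,\dots,N .
$$

*Proof.* Existence and uniqueness follow from Lemma 3.1 and Proposition 2.1. Let $x$ be a solution and $\tilde x=(\tilde x^\nu,x^{-\nu})\in X$. Write

$$
z=Z_\nu x^\nu,\quad \tilde z=Z_\nu\tilde x^\nu,\quad d=\tilde z-z,\quad w=\Pi_K(s_1(x)),\quad e=\Pi_K(s_1(x)+d)-w .
$$

Convexity and the VI give

$$
\begin{aligned}
\Omega_\nu(\tilde x)-\Omega_\nu(x)&\ge\nabla_{x^\nu}\Omega_\nu(x)^T(\tilde x^\nu-x^\nu)+\tfrac\sigma2\|d\|^2\\
&\ge-(w+h_\nu(z))^Td+\tfrac\sigma2\|d\|^2 .
\end{aligned}
$$

The last term of (3) changes by $w^Td+\tilde z^Te$. Hence

$$
\Theta_\nu(x)-\Theta_\nu(\tilde x)\le h_\nu(z)^Td-\tilde z^Te-\tfrac\sigma2\|d\|^2. \tag{5}
$$

For $k=0$, the right-hand side vanishes.

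Suppose that $h_\nu(z)=z/2$. By (2) and $\|\tilde z\|\le r_\nu$,

$$
h_\nu(z)^Td-\tilde z^Te=-\tfrac12\|d\|^2-\tilde z^T(e-\tfrac12d)\le\tfrac12r_\nu\|d\|-\tfrac12\|d\|^2 .
$$

Thus (5) is at most $\frac12r_\nu\|d\|-\frac{1+\sigma}2\|d\|^2\le r_\nu^2/(8(1+\sigma))$. This settles $k\ge2$.

Now let $k=1$. Then $e=\tau d$ for some $\tau\in[0,1]$. We claim that

$$
h_\nu(z)d-\tau\tilde zd\le\max\{0,\ \tfrac12r_\nu|d|-d^2\}.
$$

The left-hand side is affine in $\tau$, so it suffices to check the endpoints. For $\tau=1$, it equals $(h_\nu(z)-z)d-d^2$, and $|h_\nu(z)-z|\le r_\nu/2$. For $\tau=0$, we may assume $h_\nu(z)d>0$. Then $z$ and $d$ have the same sign, so

$$
|h_\nu(z)|=|\tilde z|-|d|-\tfrac12r_\nu\le\tfrac12r_\nu-|d| .
$$

This proves the claim. Consequently, (5) is at most

$$
\max\{0,\ \tfrac12r_\nu|d|-\tfrac{2+\sigma}2d^2\}\le \frac{r_\nu^2}{8(2+\sigma)} .\qquad\square
$$

**Remark 3.1.** The price-taking approximation corresponds to $h_\nu=0$ and does not attain these bounds. Take one leader with $X=[0,1]$, $\omega(x)=\frac\sigma2(x-1)^2$, $B=D=c=1$ and $\mathcal Y=\{y\le0\}$. Then $r=1$ and $y(x)=x-1$ on $X$. The price-taking solution is $x=1$, with regret $1/(2(2+\sigma))=4\kappa_1(\sigma)\ge2\kappa_2(\sigma)$.

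## 4 Optimality of the Bounds

In this section, $\sigma>0$ and $B=I$. Since a game of modulus $\sigma$ also has modulus $0$, letting $\sigma\downarrow0$ will show that $\kappa_1(0)=1/16$ and $\kappa_2(0)=1/8$ are optimal as well.

### 4.1 Two Basic Examples

For $k\in\{1,2\}$, write $\kappa=\kappa_k(\sigma)$ and $u=4\kappa<1/2$. We describe a follower and a leader, labelled I, with $D_{\rm I}=I$. The leader's strategy is parametrized by $t\in[-u,u]$, and $\varphi(t)$ denotes the leader's objective value after the follower has responded.

*Rank one.* Let $c=1-u$, $\mathcal Y=\{y\in\mathbb R:y\le0\}$ and $x^{\rm I}=c+t$. The leader's cost is $\omega=\frac\sigma2t^2-(\frac12-u)t$. The response is $\min\{t,0\}$, so

$$
\varphi(t)=\begin{cases}\frac\sigma2t^2-(\frac12-u)t,&t\ge0,\\ (1+\frac\sigma2)t^2+\frac12t,&t\le0.\end{cases}
$$

*Rank two.* Put

$$
g=\sqrt{1-u^2},\qquad\lambda=\tfrac12(1-u),\qquad\text{so that}\quad g^2/4=\lambda(1-\lambda). \tag{6}
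$$

Let $\mathcal Y\subset\mathbb R^2$ be the cone generated by $(-g/2,\pm\lambda)$. Let $c=(g,0)$, $x^{\rm I}=(g,t)$ and $\omega=\frac\sigma2\|x^{\rm I}-c\|^2$. The response is

$$
\Pi_{\mathcal Y}(0,t)=(-g|t|/2,\ \lambda t).
$$

Indeed, for $t\ge0$ the residual $t(g/2,1-\lambda)$ is orthogonal to $(-g/2,\lambda)$ by (6), and has nonpositive inner product with $(-g/2,-\lambda)$. The case $t\le0$ is symmetric. Hence

$$
\varphi(t)=(\lambda+\tfrac\sigma2)t^2-\tfrac12g^2|t| .
$$

Both examples have modulus $\sigma$ and $r_{\rm I}=1$. Using $(2+\sigma)u=\frac12$ in the first and $(1+\sigma)u=\frac12$ in the second, we obtain

$$
\varphi(\pm u)=-u/4=-\kappa,\qquad\varphi(t)\ge-|t|/2 . \tag{7}
$$

Any rank $k>2$ is obtained from the second example by adding follower variables $y_j\ge0$ with cost $y_j^2/2$ and no payments. It therefore suffices to prove the next two theorems for $k\in\{1,2\}$.

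### 4.2 Games of a Given Rank

**Theorem 4.1.** *Let $k\ge1$, $\sigma>0$ and $0<\delta<1$. There is a two-leader game of rank $k$ and modulus $\sigma$, with quadratic costs, strongly monotone $F_0$ and sizes at most $1$, such that*

$$
\max_\nu R_\nu(x)\ge\kappa_k(\sigma)-\delta\qquad\text{for all }x\in X .
$$

*Proof.* Add to the basic example a leader II with strategy $v\in[-1,1]$ and $D_{\rm II}=0$. With $M=1/\delta$, set

$$
\omega_{\rm I}=\omega+Mvt,\qquad\omega_{\rm II}=\tfrac12v^2-Mvt .
$$

The coupling is skew-symmetric, so $F_0$ is strongly monotone. Let each leader deviate to the better endpoint of its interval. By (7),

$$
R_{\rm I}\ge\kappa-\tfrac12|t|+M(vt+|v|u),\qquad R_{\rm II}\ge M(|t|-vt)-\tfrac12 .
$$

Note that $vt+|v|u\ge0$. If $|t|\le2\delta$, then $R_{\rm I}\ge\kappa-\delta$. If $vt\ge|t|/2$, then $R_{\rm I}\ge\kappa$. In the remaining case, $R_{\rm II}>M\delta-\frac12=\frac12>\kappa$. □

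Direct coupling between the leaders can be replaced by many small leaders.

**Theorem 4.2.** *Let $k\ge1$, $\sigma>0$ and $\delta>0$. There is a game of rank $k$ and modulus $\sigma$, with uncoupled leaders and strongly convex quadratic costs, in which no $x\in X$ satisfies $R_\nu(x)\le(\kappa_k(\sigma)-\delta)r_\nu^2$ for all $\nu$.*

*Proof.* Add $n$ small leaders to the basic example. Small leader $\mu$ chooses $v_\mu\in[-1/n,1/n]$ and pays $v_\mu$ times the last component of $y$, so its size is $1/n$. Its cost is $\frac\sigma2v_\mu^2+\eta v_\mu$, where $\eta=n^{-1/2}$ for $k=1$ and $\eta=0$ for $k=2$.

The follower responds as before, with $t$ replaced by $s=t+\sum_\mu v_\mu$. Thus $\Theta_\mu=\frac\sigma2v_\mu^2+v_\mu f(s)$, where

$$
f(s)=\min\{s,0\}+\eta\quad(k=1),\qquad f(s)=\lambda s\quad(k=2).
$$

In both cases, $f$ is nondecreasing and $1$-Lipschitz, and $f(-\eta)=0$.

Suppose that every small leader has regret at most $n^{-2}$. The deviation to $-\operatorname{sign}(f(s))/n$ changes $s$ by at most $2/n$, which gives

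$$
v_\mu f(s)+|f(s)|/n\le(3+\sigma/2)/n^2 .
$$

Summing over $\mu$ and using $(s+\eta)f(s)\ge0$, we get

$$
(1-u-\eta)|f(s)|\le(s-t)f(s)+|f(s)|\le(3+\sigma/2)/n .
$$

For $k=2$, it follows that $s=O(1/n)$. For $k=1$ and large $n$, it follows that $|f(s)|<\eta$, and hence $-2\eta<s<0$. In either case, $s\to0$ uniformly as $n\to\infty$.

The regret of leader I is a continuous function of $(t,s)$ that does not depend on $n$. It remains to show that it is at least $\kappa$ whenever $s=0$ and $|t|\le u$. Direct substitution gives the following gains.

- For $k=1$ and $t\le0$, moving to $u$ gains $\kappa+\frac\sigma2t^2+(\frac12-u)|t|$.
- For $k=1$ and $t\ge0$, moving to $t-u$ gains $\kappa+(1+\sigma)ut$.
- For $k=2$ and $t\ge0$, moving to $-u$ gains $\kappa+\frac\sigma2t^2+\lambda t$. The case $t\le0$ is symmetric.

By uniform continuity, $R_{\rm I}>\kappa-\delta$ when $n$ is large. □

### 4.3 Uncoupled Leaders of Equal Size

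Theorem 4.2 demands high accuracy from small leaders. One might expect a better constant when the leaders are uncoupled and all have the same size. The next theorem rules this out if the number of leaders and the rank are unrestricted.

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. For every $\sigma>0$ and $N\ge2$, there is a game of modulus $\sigma$ with $N$ uncoupled leaders of size $1$, having the same strategy polytope and the same strongly convex quadratic cost, such that*

$$
\max_\nu R_\nu(x)\ge\frac1{8(1+\sigma)}-\frac{C_0}{\ln N}\qquad\text{for all }x\in X .
$$

We first construct rewards that any one leader can obtain in full, but that the leaders cannot all obtain together. This resembles the games without approximate pure equilibria of Azrieli and Shmaya [14]. Here, however, the whole reward vector must have Euclidean Lipschitz constant close to one.

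A *tournament* on a finite set $S$ specifies, for every two distinct elements, which one beats the other. No element beats itself. Erdős [15] proved that for every integer $j$ there is a tournament in which any set of at most $j$ elements is beaten by a single element. Fix such a tournament for $j=N^2$, and let $\mathcal P$ be the simplex of probability vectors on $S$.

**Lemma 4.1.** *There is a mapping $G:\mathcal P^N\to[0,1]^N$ such that:*

(a) *for every $p$, some $\nu$ satisfies $G_\nu(p)\le2N^{-1/4}$;*

(b) *for every $p$ and $\nu$, some vertex $\tilde p^\nu$ of $\mathcal P$ satisfies $G_\nu(\tilde p^\nu,p^{-\nu})=1$;*

(c) *$G$ is Lipschitz continuous with a constant $L_N=1+O(1/\ln N)$.*

*Proof.* For $i\in S$, define

$$
m_i=\sum_\nu(p_i^\nu)^2,\qquad \ell_i=\sum_{j:\ i\text{ does not beat }j}m_j .
$$

Let $J=\{i:\ell_i\le L\}$ for some $L>0$. Two elements cannot beat each other, so

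$$
\Big(\sum_{i\in J}m_i\Big)^2\le2\sum_{i\in J}m_i\ell_i\le2L\sum_{i\in J}m_i .
$$

Therefore

$$
\sum_{i:\ \ell_i\le L}m_i\le2L. \tag{8}
$$

Let $\chi(\ell)=\pi\ln(\ell/2)/\ln N$ on $[2,2\sqrt N]$, extended by $0$ to the left and by $\pi/2$ to the right. Define

$$
W_i^\nu(p)=p_i^\nu\cos\chi(\ell_i),\qquad G_\nu(p)=\|W^\nu(p)\| .
$$

(a) By (8), $\sum_\nu G_\nu^2=\sum_im_i\cos^2\chi(\ell_i)\le4\sqrt N$.

(b) At most $N^2$ elements $j$ satisfy $p_j^\mu\ge1/N$ for some $\mu\ne\nu$. Choose $i$ beating all of them, and let $\tilde p^\nu$ be the vertex corresponding to $i$. At $(\tilde p^\nu,p^{-\nu})$,

$$
\ell_i\le1+\frac1N\sum_{\mu\ne\nu}\sum_jp_j^\mu\le2 ,
$$

so $G_\nu=1$.

(c) Move along a segment in $\mathcal P^N$ with velocity $v$. The functions $\chi_i=\chi(\ell_i)$ and $W$ are Lipschitz along the segment, so we may differentiate almost everywhere. The Cauchy–Schwarz inequality gives $|\dot\ell_i|\le2\sqrt{\ell_i}\,\|v\|$. Hence

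$$
|\dot\chi_i|\le\frac{2\pi\|v\|}{\sqrt{\ell_i}\,\ln N}\quad\text{if }2\le\ell_i\le2\sqrt N,
$$

and $\dot\chi_i=0$ otherwise. By the same inequality,

$$
(\dot W_i^\nu)^2=(v_i^\nu\cos\chi_i-p_i^\nu\dot\chi_i\sin\chi_i)^2\le(v_i^\nu)^2+(p_i^\nu)^2\dot\chi_i^2 .
$$

Summation yields

$$
\|\dot W\|^2\le\|v\|^2\Big(1+\frac{4\pi^2}{\ln^2N}\sum_{i:\ 2\le\ell_i\le2\sqrt N}\frac{m_i}{\ell_i}\Big).
$$

By (8), each range $2^j\le\ell_i<2^{j+1}$ contributes at most $4$ to the last sum. There are at most $\log_2(2\sqrt N)$ such ranges. Thus $W$, and hence $G$, has Lipschitz constant at most $1+O(1/\ln N)$. □

*Proof of Theorem 4.3.* Take $u$, $g$ and $\lambda$ from the rank-two example. Leader $\nu$ chooses $x^\nu=(g,up^\nu)$ with $p^\nu\in\mathcal P$, and has cost $\omega_\nu=\frac\sigma2\|x^\nu-(g,0)\|^2$. The follower's variable is

$$
y=(\xi_1,\dots,\xi_{N+1},\,q^1,\dots,q^N),\qquad \xi_j\in\mathbb R,\quad q^\nu\in\mathbb R^S,
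$$

and leader $\nu$ pays $(x^\nu)^T(\xi_\nu,q^\nu)$. Let $c$ have entries $g$ at $\xi_1,\dots,\xi_N$ and zero elsewhere. The follower then projects $s(p)=(0,up)$ onto $\mathcal Y$. We construct $\mathcal Y$ so that this projection nearly reproduces the rewards $G$.

Choose $\theta\in(0,1)$ with $\theta L_N<1$ and $1-\theta=O(1/\ln N)$. For large $M$, define

$$
\Gamma(p)=\Big(-\theta G(p),\ \sqrt{M^2+\|p\|^2-\theta^2\|G(p)\|^2}\Big)\in\mathbb R^{N+1}.
$$

The Lipschitz constant of the last component tends to zero as $M\to\infty$. We can therefore fix $M$ so that $\Gamma$ is $1$-Lipschitz. Put

$$
\hat y(p)=u\big(\tfrac g2\,\Gamma(p),\ \lambda p\big).
$$

By (6), $\hat y$ is $u$-Lipschitz. Since $\|\Gamma(p)\|^2-\|p\|^2$ is constant, (6) also gives

$$
\big(s(p)-\hat y(p)\big)^T\big(\hat y(p')-\hat y(p)\big)=\frac{u^2g^2}8\Big(\|\Gamma(p')-\Gamma(p)\|^2-\|p'-p\|^2\Big)\le0 . \tag{9}
$$

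Let $\mathcal T\subset\mathcal P^N$ be a finite set within distance $1/N$ of every point of $\mathcal P^N$. Let $\mathcal Y$ be the convex hull of $\hat y(\mathcal T)$, described by inequalities only. As $\mathcal Y$ is bounded, $P_1=I$. Hence $r_\nu=1$ and the game has modulus $\sigma$.

By (9) and Proposition 2.2, $\Pi_{\mathcal Y}(s(p))=\hat y(p)$ for $p\in\mathcal T$. Both sides are $u$-Lipschitz in $p$, so they differ by at most $2u/N\le1/N$ on all of $\mathcal P^N$. Since $\|x^\nu\|\le1$,

$$
\Big|\Theta_\nu(x)-\Big[(\lambda+\tfrac\sigma2)u^2\|p^\nu\|^2-\tfrac12\theta g^2u\,G_\nu(p)\Big]\Big|\le\frac1N .
$$

At any $p$, the leader given by Lemma 4.1(a) has objective value at least $-N^{-1/4}-1/N$. By Lemma 4.1(b) and (7), this leader can obtain a value of at most

$$
\varphi(u)+\tfrac12(1-\theta)g^2u+1/N=-\kappa_2(\sigma)+O(1/\ln N).
$$

The implied constants do not depend on $\sigma$, and the theorem follows. □

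## 5 Computational Complexity

The preceding examples have no good approximate equilibrium. We now show that the constant $\kappa_2$ cannot be improved efficiently even when an exact equilibrium exists. Call a game *monotone quadratic* if the $\omega_\nu$ are quadratic, $F_0$ is monotone, the $X^\nu$ are polytopes given by linear constraints, and all data are rational.

**Theorem 5.1.** *For a monotone quadratic game of modulus $\sigma\ge0$, a point $x\in X$ with $R_\nu(x)\le\kappa_2(\sigma)r_\nu^2$ for all $\nu$ can be computed in polynomial time, without knowing $\sigma$ or $r_\nu$.*

*Proof.* Use $h_\nu(z)=z/2$ in (4). The proof of Theorem 3.1 gives the stated bound for this choice at every rank.

The positive semidefinite matrix $H_\nu=E_\nu^TE_\nu+\frac12Z_\nu^TZ_\nu$ equals $\frac12D_\nu(Q+Q_0)D_\nu^T$. Here $Q$ and $Q_0$ have the form $U(U^TBU)^{-1}U^T$, where the columns of $U$ form a basis of $\ker A$ and of $\ker A\cap\ker C$, respectively. A trivial kernel gives the zero matrix. Thus $H_\nu$ is rational and computable in polynomial time.

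The solutions of VI$(X,F)$ are the $x$-components of the solutions of the VI on $X\times\mathcal Y$ with mapping

$$
(x,y)\mapsto\Big(F_0(x)+(H_\nu x^\nu+D_\nu y)_{\nu=1}^N,\ \ By+c-\sum_\nu D_\nu^Tx^\nu\Big).
$$

This mapping is affine, and it is monotone because the coupling between $x$ and $y$ is skew-symmetric. Write it as $Mw+q$ on $\{w:Jw\le j\}$. Its Karush–Kuhn–Tucker points, which exist by Proposition 2.1, are the minimizers of

$$
w^T(Mw+q)+j^T\mu\quad\text{subject to}\quad Mw+q+J^T\mu=0,\ \ Jw\le j,\ \ \mu\ge0 ,
$$

since the objective equals $\mu^T(j-Jw)\ge0$ on the feasible set. This is a rational convex quadratic program, which can be solved exactly in polynomial time [16]. □

For the converse, we use a consequence of the PCP theorem [17] and the parallel repetition theorem [18]. Encoding such problems by local probability vectors is a known technique for quadratic programs; see Bellare and Rogaway [19].

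**Proposition 5.1.** *For every $\eta>0$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a bipartite multigraph with edge set $\mathcal E$ and relations $\mathcal R_e\subseteq\Sigma^2$ $(e\in\mathcal E)$, distinguish between the case in which some labelling of the vertices satisfies all relations and the case in which every labelling satisfies at most a fraction $\eta$ of them.*

**Theorem 5.2.** *Fix rational numbers $\sigma>0$ and $0<\delta<1$. Unless P $=$ NP, no polynomial-time algorithm finds, for every monotone quadratic game of modulus $\sigma$, a point $x\in X$ with $R_\nu(x)\le(1-\delta)\kappa_2(\sigma)r_\nu^2$ for all $\nu$. This holds even if there is one leader, so that an exact equilibrium exists, the follower's only constraint is $y\ge0$, and $B$ is block diagonal with identical $2\times2$ blocks.*

*Proof.* Let $\kappa=\kappa_2(\sigma)$ and $u=4\kappa$. We use $n$ copies of the rank-two example, rescaled and written in rational coordinates. Let $D=I$ and $\omega(x)=\frac\sigma2(x-c)^TB^{-1}(x-c)$. The $j$th blocks of $B$, $c$ and $x$ are

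$$
B_j=\begin{pmatrix}1&u\\u&1\end{pmatrix},\qquad c_j=-(1+u)\begin{pmatrix}1\\1\end{pmatrix},\qquad x_j=c_j+t_j\begin{pmatrix}1\\-1\end{pmatrix},\qquad|t_j|\le u .
$$

The follower's optimality conditions give $y_j=(\max\{t_j,0\},\max\{-t_j,0\})$. Hence $\Theta=\sum_j\psi(t_j)$, where

$$
\psi(t)=\Big(1+\frac\sigma{1-u}\Big)t^2-(1+u)|t| .
$$

With $\rho=2/(1-u)$, we have

$$
\psi(\pm u)=-\kappa\rho,\qquad x_j^TB_j^{-1}x_j=2(1+u)+\frac{2t_j^2}{1-u}\le\rho .
$$

In particular, $r^2\le n\rho$.

Take an instance of Proposition 5.1 with $\eta=\delta^2/4$. Let $L$ be the least power of two with $L\ge|\Sigma|^2$, and let $H$ consist of $|\Sigma|^2$ columns of a Hadamard matrix of order $L$. Its entries are $\pm1$, and $H^TH=LI$.

Consider families $(p_e)_{e\in\mathcal E}$ of probability vectors on $\Sigma^2$ such that $p_e$ is supported on $\mathcal R_e$ and all edges at a vertex induce the same marginal there. Set $n=L|\mathcal E|$, and let $X$ consist of the points with

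$$
t=(uHp_e)_{e\in\mathcal E}
$$

for such a family. Since $H$ has a rational left inverse, $X$ has a linear description of polynomial size. If $X$ is empty, which linear programming detects, the instance is not satisfiable.

Suppose that a labelling satisfies all relations. The corresponding point masses give $|t_j|=u$ for every $j$, so $\min\Theta\le-n\kappa\rho$. The algorithm therefore returns a point with $\Theta\le-\delta n\kappa\rho$.

Suppose instead that every labelling satisfies at most a fraction $\eta$ of the relations. Given a feasible family, label the vertices independently according to their marginals. Each entry of $p_e$ is at most each of the two corresponding marginal probabilities. Thus $\mathcal R_e$ is satisfied with probability at least $\|p_e\|^2$, and so $\sum_e\|p_e\|^2\le\eta|\mathcal E|$. It follows that $\|t\|^2\le nu^2\eta$ and $\sum_j|t_j|\le nu\sqrt\eta$. Every feasible point then satisfies

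$$
\Theta\ge-(1+u)nu\sqrt\eta=-(1-u^2)\,\delta n\kappa\rho>-\delta n\kappa\rho .
$$

Evaluating $\Theta$ at the returned point distinguishes the two cases. □

Adding leaders who do not affect the others extends Theorem 5.2 to any fixed $N$. Taking $\sigma$ small shows that no constant below $1/8$ is attainable in polynomial time for modulus $0$, unless P $=$ NP.

## 6 The Deletion Heuristic in the Electricity Market Model

The heuristic of [3, Remark 5.2] solves the game without the constraint $q\ge0$ on the follower's quantities, fixes the negative components at zero, and repeats. We show that $R_\nu/r_\nu^2$ can be arbitrarily large at its output, within the market model for which it was proposed.

There are three nodes and two firms, each supplying one unit. Firm $\nu$ chooses bids $\rho^\nu\ge0$ to minimize $\frac1{24}\|\rho^\nu\|^2-(\rho^\nu)^Tq^\nu$. The bid $\rho_1^{\rm I}$ is capped at $100$, and the other five bids are capped at a small number $\xi>0$. The system operator minimizes

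$$
\sum_{i=1}^3\Big[\frac{\beta_i}2(q_i^{\rm I}+q_i^{\rm II})^2-\alpha_i(q_i^{\rm I}+q_i^{\rm II})+\frac12(q_i^{\rm I}-q_i^{\rm II})^2\Big]+\sum_\nu(\rho^\nu)^Tq^\nu
$$

subject to $\sum_iq_i^\nu=1$ and $q\ge0$, where $\alpha=(700,712,12)$ and $\beta=(1,10,10)$.

*First round.* Consider first $\xi=0$ and write $\rho=\rho_1^{\rm I}$. Without nonnegativity, the response is

$$
2q^{\rm I}=\Big(58-\frac{5\rho}{12},\ 7+\frac{5\rho}{24},\ -63+\frac{5\rho}{24}\Big),\qquad 2q^{\rm II}=\Big(58+\frac\rho4,\ 7-\frac\rho8,\ -63-\frac\rho8\Big).
$$

Firm I minimizes $\rho^2/4-29\rho$ and bids $\rho=58$. Then $q_3^{\rm I}$, $q_2^{\rm II}$ and $q_3^{\rm II}$ are negative, and the other components are positive. The equilibrium solves a strongly monotone VI on a box and depends continuously on $\xi$. These signs therefore persist for small $\xi>0$.

*Second round.* Now $q^{\rm II}=(1,0,0)$ and $q^{\rm I}=(z,1-z,0)$, where $z=-(1+\rho_1^{\rm I}-\rho_2^{\rm I})/13<0$. Thus $q_1^{\rm I}$ is deleted.

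*Third round.* The quantities are fixed at $q^{\rm I}=(0,1,0)$ and $q^{\rm II}=(1,0,0)$, and the procedure stops. Each firm bids zero at its deleted nodes. In particular, $\rho_2^{\rm II}=0$, and all six bids are at most $\xi$.

In the original game, the response to zero bids is $q^{\rm I}=q^{\rm II}=(4/11,7/11,0)$, as the optimality conditions show. The response is Lipschitz in the bids. By raising $\rho_2^{\rm II}$ to $\xi$, firm II therefore gains $7\xi/11-O(\xi^2)$. Since $r_{\rm II}=O(\xi)$, we obtain $R_{\rm II}/r_{\rm II}^2\to\infty$ as $\xi\downarrow0$. At the solution of VI$(X,F)$, the same firm has regret $O(\xi^2)$ by Theorem 3.1.

## 7 Conclusions

For compact convex strategy sets, the VI approach of Hu and Fukushima extends to inequality-constrained followers with additive error $\kappa_k(\sigma)r_\nu^2$, and no choice of strategies guarantees a smaller constant. For merely convex costs, the optimal constants are $0$, $1/16$ and $1/8$ for rank zero, one and at least two. For monotone quadratic games of unrestricted rank, the last constant is also the limit of polynomial-time computation unless P $=$ NP.

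These are worst-case statements, and the bounds are informative only when $r_\nu^2$ is small relative to the leaders' payoffs. Theorems 4.2 and 4.3 use many leaders, and the latter also uses a follower of very large dimension. We have not determined the best constant for a fixed number $N\ge2$ of uncoupled leaders.
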